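# WHETHER STEEPEST ASCENT WITH CURRY'S STEP STALLS AT A DEGENERATE SADDLE IS UNDECIDABLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider steepest ascent with each step ending at the first stationary point along the ray. Two quartic forms show that the gradient differential equation can mispredict, in either direction, whether the method converges to a degenerate saddle from a set of positive measure. For forms of one fixed degree in 27 variables, no algorithm decides this question.

Wolfe [1] showed that steepest ascent on $-\frac13x^3-\frac12y^2$ converges, from an open set of starting points, to a stationary point which is not a maximum. He found the example by following Gomory's advice to look first at the equation $dx/dt=\nabla f(x)$, and he remarked that he knew of no case in which this heuristic is "completely misleading." Two questions arise. Is there such a case? If so, what test will tell whether a degenerate stationary point traps the method? We answer the first with examples, and show that the second has no algorithmic answer, even for polynomials.

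A *Curry sequence* [2] will here be a sequence $x_{n+1}=x_n+t_n\nabla f(x_n)$ in which $t_n$ is the least positive zero of the derivative of $f(x_n+t\nabla f(x_n))$. It stays at $x_n$ if $\nabla f(x_n)=0$, and breaks off if there is no such zero. Our functions are *forms*, that is, homogeneous polynomials. The *Curry basin* is the set of starting points whose Curry sequence is infinite and tends to the origin. The *flow basin* is the corresponding set for $dx/dt=\nabla f(x)$. An *open cone* is a nonempty open set invariant under positive scaling.

The first result is that either basin can be large while the other has measure zero.

**THEOREM 1.** (a) *For $f=y^4+y^2(x^2-57z^2)-(x^2+3z^2)^2$, the Curry basin contains an open cone, while the flow basin lies in the planes $xy=0$.*

(b) *For $f=y^4-3x^2y^2-x^4$, the flow basin contains an open cone, while the Curry basin lies in finitely many lines.*

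*In both cases the origin is the only stationary point and is not a maximum. Both statements remain true if $t_n$ maximizes $f$ over the whole ray.*

(c) *Let $f$ be a form in two variables whose only stationary point is the origin, and which takes a positive value. If its flow basin contains no open cone, then its Curry basin lies in finitely many lines. Thus (a) needs three variables.*

In all proofs we put $F=-f$ and descend. We write $T$ for one step; it commutes with positive scaling. Consecutive gradients are orthogonal. Along a Curry sequence tending to the origin, $F\ge0$ at the iterates and on the segments joining them.

Call a step *regular* if $F$ has positive second derivative along the ray at the endpoint. Then $T$ is analytic near the starting point. Moreover, changing the function along the ray by a small $\varepsilon$ in the $C^2$ norm, on a slightly longer interval, changes the step length by $O(\varepsilon)$.

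*Proof.* (a) Put $q=x^2+3z^2$. The differential equation is
$$\dot x=-x(4q-2y^2),\qquad \dot z=-z(12q+114y^2),\qquad \dot y=y(2x^2+4y^2-114z^2).$$
It has no equilibrium but the origin. If a solution $X=(x,y,z)$ with $xy\ne0$ tends to $0$, then $\int|X|^2dt=\infty$, since $(\log|X|)^{\cdot}=O(|X|^2)$. The ratio $z/x$ is multiplied by $\exp(-\int(8q+116y^2)\,dt)$, so it tends to $0$. Then $|y|$ eventually increases, a contradiction.

In the plane $y=0$ the steps are those for the quadratic $q$. They send the slope $s=z/x$ to $-1/(9s)$, an involution. The step from $(3,0,\pm1)$ is regular, has $t=1/96$, and ends at $\frac12(3,0,\mp1)$. At its starting point $1-tF_{yy}=0$. Since $F$ is even in $y$, the ratio $v=y/x$ and the slope obey, near $s=\pm\frac13$, $v=0$,
$$s_+=-1/(9s)+O(v^2),\qquad v_+=v\,(m(s)+O(v^2)),\qquad m(\pm\tfrac13)=0 .$$
So $|v|$ is at least halved at each step, and two steps move $s$ by $O(v^2)$. Sequences starting close enough to $s=\frac13$, $v=0$ therefore stay near $s=\pm\frac13$, and each step multiplies $x$ by about $\frac12$. Along their rays the derivative of $F$ is a cubic with only one real zero, so the two step rules agree.

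(b) Here $\dot x=-x(4x^2+6y^2)$ and $\dot y=-y(6x^2-4y^2)$. The cone $5y^2<x^2$ is forward invariant, and $x\to0$ in it.

Let $X_n$, $n\ge1$, be an iterate with $F(X_n)>0$. The preceding step is parallel to $w=(-F_y,F_x)$, so the Hessian $H$ satisfies $w^THw\ge0$ there. By Euler's identity $w^THw=\frac43F\det H$. Hence $\det H\ge0$, so $F_{yy}\ge0$, that is, $2y^2\le x^2$. It follows that $|F_y|\le6x^2|y|<|F_x|$.

Two such gradients cannot be orthogonal. So a sequence tending to the origin must have $X_1=0$ or $X_2=0$. Then the gradient is radial at $X_0$ or at $X_1$. In either case $\nabla F(X_0)$ has one of finitely many directions, and this confines $X_0$ to finitely many lines.

(c) Up to a change of time, the polar angle of a trajectory follows the descent flow of $F$ on the unit circle. Consider a maximal arc on which $F>0$. If a critical point in it attracted from one side, a sector would lie in the flow basin. So the arc has exactly one critical point, and the angle moves away from it on both sides.

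A Curry step turns the angle in the same sense as the flow. A sequence tending to the origin stays over one arc. Unless it starts on the critical ray, it never reaches the origin and its angles are monotone, hence convergent. Its gradient directions then converge, which contradicts their orthogonality. ∎

The second result shows how far apart the method and the equation can be. The direction of a convergent analytic gradient trajectory, seen from its limit, always converges [6]. The directions of a Curry sequence can follow any bounded polynomial iteration, and can also branch.

**THEOREM 2.** *Let $D_+,D_-$ be disjoint compact subsets of $\mathbb R^m$, and let $\Phi_+,\Phi_-$ be polynomial maps of $\mathbb R^m$. Suppose the map $\Phi$, equal to $\Phi_\pm$ on $D_\pm$, sends $D=D_+\cup D_-$ into itself. Then there are a form $f$ in $4m+14$ variables, an affine injection $\iota$ whose image misses the origin, and $\lambda\in(0,1)$ with the following property. For every $u\in D$, the Curry sequence starting at $\iota(u)$ tends to the origin and satisfies*
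$$x_{12n}=\lambda^n\,\iota(\Phi^n(u)),\qquad n=0,1,\dots .$$

**THEOREM 3.** *There is an even integer $d$ with the following property. From a Turing machine and its input one can compute a form $f$ of degree $d$, with rational coefficients, in 27 variables. The last variable is called $y$, the form is positive on the punctured $y$-axis, and:*

(a) *the flow basin lies in the hyperplane $y=0$;*

(b) *if the machine does not halt, the Curry basin lies in the hyperplane $y=0$;*

(c) *if the machine halts, then $f$, and every form of degree $d$ close enough to $f$, has a Curry basin containing an open cone and a flow basin of measure zero.*

*Consequently no algorithm decides whether the Curry basin of a rational form of degree $d$ in 27 variables has positive measure.*

Theorem 3 concerns almost all starting points, not one specially prepared point. Part (c) shows that the failure of the heuristic occurs on an open set of forms. Theorems 2 and 3 are proved for Curry's rule only, and we do not claim that the origin is an isolated stationary point of their forms. All our Hessians vanish at the origin, so Wolfe's conjecture in [1] about nonsingular Hessians is not affected.

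*Proofs.* We first build a form on which the method computes $\Phi$ and corrects its own errors. We then add one unstable variable, which expels almost every sequence unless the computation halts and restarts.

*The intended sequence.* Choose a polynomial $S$ with $S>2$ on $D_+$ and $S<-2$ on $D_-$. The variables form two banks. The first consists of $U=(r,a,z)\in\mathbb R\times\mathbb R\times\mathbb R^m$, a vector $W\in\mathbb R^{m+2}$, and scalars $c,k,l$. The second is a barred copy.

The even degree $d$ and small numbers $0<\theta\le\eta$ will be chosen below. For $u\in D$ put $\alpha=1-1/(d|S(u)|)$. Define the following points, with all unlisted coordinates zero.

| Point | First bank | Second bank |
|---|---|---|
| $P_1$ | $U=(1,1,u),\ c=1$ | |
| $P_2$ | $U=(1,\alpha,u),\ c=1$ | |
| $P_3$ | $U=(1,\alpha,u),\ W=\eta U,\ k=l=\eta$ | $\bar U=\theta(1,0,\Phi(u))$ |
| $P_4$ | $W=\eta(1,\alpha,u),\ k=l=\eta$ | $\bar U=\theta(1,0,\Phi(u))$ |
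| $P_5$ | $k=l=\eta$ | $\bar U=\theta(1,0,\Phi(u))$ |
| $P_6$ | $l=\eta$ | $\bar U=\theta(1,1,\Phi(u))$ |
| $P_7$ | | $\bar U=\theta(1,1,\Phi(u)),\ \bar c=\theta$ |

Thus $P_7$ is $\theta$ times a point of type $P_1$ with the banks exchanged. Repeat the table with the banks exchanged and with the identity in place of $\Phi$. This gives $P_8,\dots,P_{13}$. With $\iota(u)=P_1$ we have $P_{13}=\theta^2\iota(\Phi(u))$.

We call $(1-s)P_j+sP_{j+1}$, $0\le s\le1$, *segment $j$*. Consecutive segments change disjoint sets of coordinates, so they are orthogonal. Theorem 2 will follow, with $\lambda=\theta^2$, once every segment is a Curry step.

*The form.* One term serves both $P_1$ and $P_2$. Put
$$\xi=d\,(1-a/r),\qquad \sigma=\xi\,S(z/r),$$
$$\omega=\Big(\eta U/r,\ \eta,\ \eta,\ \theta\big(1,\,0,\,\tfrac{1+\sigma}2\Phi_+(z/r)+\tfrac{1-\sigma}2\Phi_-(z/r)\big)\Big),$$
$$B=d\,r^{p-1}\sigma^2\,\omega\cdot(W,k,l,\bar U),\qquad \gamma=\tfrac34p-d,$$
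and
$$F_2=\tfrac14\big(c^d-c^{d-p}B+c^{d-2p}B^2\big)+c^{d-p}r^p(1-\sigma^2)^2\big(\tfrac34-\xi+\gamma(c/r-1)\big)+c^{d-2}\bar l^{\,2}.$$
Fix $p\ge2$ large enough to clear the denominators. It depends only on the degrees of $S$ and $\Phi_\pm$. Then fix an even $d>3p+6$, and put $\nu=d/2$. Now $F_2$ is a form of degree $d$, divisible by $c^3$.

At $P_1$ we have $\xi=\sigma=0$, so $F_2=1$ and $\partial_aF_2=d$. The choice of $\gamma$ gives $\partial_cF_2=0$, and Euler's identity gives $\partial_rF_2=0$. The other partial derivatives vanish too. Hence
$$\nabla F_2(P_1)=d\,e_a\quad\text{for every }u\in\mathbb R^m,\tag{1}$$
where $e_a$ is the unit vector along the coordinate $a$.

At $P_2$ we have $\xi=1/|S(u)|$, so $\sigma=\pm1$ according as $u\in D_\pm$. This is how the line search makes an exact branch. There $\nabla F_2=\frac d4(P_2-P_3)$.

For the points $P_3,\dots,P_6$ we start from model functions. Let $Z$ be the vector of all coordinates except $\bar r,\bar z,W,k,l$. Put $B_5=d\bar r\bar a$ and $B_6=d\bar r\bar c$, and
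$$G_3=(|Z|^2)^\nu,\qquad G_4=(|W|^2+|U|^2)^\nu,$$
$$G_5=k^d-k^{d-2}B_5+k^{d-4}B_5^2+k^{d-2}|W|^2,\qquad G_6=l^d-l^{d-2}B_6+l^{d-4}B_6^2+l^{d-2}k^2 .$$
At $P_j$ the gradient of $G_j$ is a positive multiple of $P_j-P_{j+1}$.

Each term of $G_j$ is displayed with a factor $R_j^i$, $i\ge5$, where
$$R_3=|Z|^2,\qquad R_4=|W|^2+|U|^2,\qquad R_5=k,\qquad R_6=l.$$
With $W_1$ the first coordinate of $W$, put
$$Q_3=U\cdot W/\eta,\qquad Q_4=W\cdot(W-\eta U),\qquad Q_5=k-W_1,\qquad Q_6=l-k.$$
The table shows that $Q_j=R_j$ at $P_j$, and that $Q_j=0$ at the other points of the cycle. Define $F_j$ by replacing each factor $R_j^i$ in $G_j$ by
$$Q_j^i+iQ_j^{i-1}(R_j-Q_j)+\tbinom i2Q_j^{i-2}(R_j-Q_j)^2 .$$
Then $F_j$ has the same 2-jet as $G_j$ at $P_j$, and has zero 2-jet at the other points of the cycle.

Finally, with positive weights $A_j$ to be chosen, let
$$F_0=F_2+\sum_{j=3}^6A_jF_j+\bar F_2+\sum_{j=3}^6A_j\bar F_j .$$
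The barred terms have the banks exchanged and $\Phi_\pm$ replaced by the identity. At each $P_j$ the negative gradient of $F_0$ points toward $P_{j+1}$.

*The segments are regular Curry steps.* By symmetry it suffices to treat segments 1 to 6. On segment 1,
$$F_0=\tfrac14+(1-\xi^2S(u)^2)^2(\tfrac34-\xi),\qquad 0\le\xi\le1/|S(u)|<\tfrac12 .$$
This has negative derivative until the endpoint, which is a nondegenerate minimum.

For the other segments we use the polynomial
$$\Pi_{p,b}(s)=(1-s)^d\varphi(v),\qquad \varphi(v)=1-v+v^2,\qquad v=bs(1-s)^{-p},\qquad 0\le b\le2^{-p}.$$
For $v\ge0$ we have $\varphi'/\varphi\le2$ and $v\varphi'/\varphi\le3$. Also $dv/ds=b(1-s)^{-p}+pv/(1-s)$. Treating $s\le\frac12$ and $s\ge\frac12$ separately gives
$$\frac{\Pi'_{p,b}}{\Pi_{p,b}}\le\frac{3p-d}{1-s}+6<0\qquad(0\le s<1).\tag{2}$$
The same holds with $2$ in place of $p$. The restriction of $F_j$ to segment $j$ is
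$$\begin{array}{ll}
\frac14\Pi_{p,b}(s),\quad b=d|\omega|^2, & j=2,\\[2pt]
|(1,\alpha,u)|^d(1-s)^\nu\big(1-\nu s+\binom\nu2s^2\big), & j=3,\\[2pt]
|\eta(1,\alpha,u)|^d(1-s)^d, & j=4,\\[2pt]
\eta^d\,\Pi_{2,b}(s),\quad b=d\theta^2/\eta^2, & j=5,6.
\end{array}$$
For $j=3$ the derivative is a negative multiple of
$$(1-s)^{\nu-1}\big(2-2\nu s+\tfrac12(\nu-1)(\nu+2)s^2\big),$$
and the quadratic has discriminant $8-4\nu<0$. Fix $\eta$, and then an upper bound $\theta_0$ for $\theta$, so small that (2) applies to $j=2,5,6$. Each $F_j$ now has negative derivative on its own segment for $0\le s<1$.

On segment $j$, for $2\le j\le5$, the barred terms and the terms $F_i$ with $i<j$ vanish identically. Those with $i>j+1$ have zero 2-jet at $s=1$. The term $F_{j+1}$ has zero first derivative and positive second derivative at $s=1$. The latter comes from the dependence of $G_3,G_4,G_5,G_6$ on $c,U,W,k$, respectively.

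By compactness there is $\delta_0>0$ such that $dF_{j+1}/ds\le-\delta_0(1-s)$ on $[1-\delta_0,1]$, uniformly for $u\in D$ and $0\le\theta\le\theta_0$. Choose $A_3,A_4,A_5,A_6$ in turn, each sufficiently small. Then the weighted term $F_j$ dominates the derivative on $[0,1-\delta_0]$. On $[1-\delta_0,1]$ the weighted term $F_{j+1}$ dominates the later ones. So segments 2 to 5 are regular steps.

On segment 6 only $A_6F_6$ and $\bar F_2$ are present, and
$$\bar F_2=\theta^d\psi(s)+\theta^{d-2}\eta^2s^{d-2}(1-s)^2,\qquad \psi(s)=\tfrac14s^d+s^{d-p}\big(\tfrac34+\gamma(s-1)\big).$$
Here $\psi'(1)=0$. For small $\theta$, the second term dominates the derivative of $\bar F_2$ on a fixed interval ending at $1$. On the rest of the segment $A_6F_6$ dominates. Fixing such a $\theta$ makes this step regular and proves Theorem 2.

These restrictions to segments involve $\Phi$ only through the point $\Phi(u)\in D$. Hence $p,d,\eta,A_j,\theta$ depend only on $D_\pm$, $S$ and the degrees of $\Phi_\pm$, and they may be taken rational. Write $T_0$ for the step of $F_0$. Since the steps are regular,
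$$T_0^{12}(\kappa\,\iota(u))=\theta^2\kappa\,\iota(\Phi_\pm(u))\tag{3}$$
holds for all $\kappa>0$ and all $u$ in a neighborhood of $D_\pm$.

*Errors are corrected to first order.* Let $M=\{\kappa\,\iota(u):\kappa>0,\ u\in\mathbb R^m\}$. We claim that
$$\text{for }u\in D,\text{ the image of the derivative of }T_0^{12}\text{ at }\iota(u)\text{ is tangent to }M.\tag{4}$$
The derivative of a regular step is found by differentiating the orthogonality of consecutive gradients. It therefore depends only on the 2-jets at the two ends. So at $P_3,\dots,P_6$ we may compute with the models $G_j$.

Start at any point near $P_3$. The ray of $G_3$ reaches $Z=0$, where $\nabla G_4$ lies in the $W$-space and is orthogonal to that ray. The ray of $G_4$ then reaches $W=0$, where $\nabla G_5$ involves only the coordinates $k,\bar a$. The ray of $G_5$ reaches $k=0$, $\bar a=\bar r$, where $\nabla G_6$ involves only $l,\bar c$. The ray of $G_6$ reaches $l=0$, $\bar c=\bar r$.

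The last point lies in the barred copy of $M$. By (1), the gradient of $F_0$ there is parallel to $e_{\bar a}$. So orthogonality holds at all four arrivals, and the derivative of these four steps has image tangent to the barred copy of $M$. The same argument in the second half of the cycle gives (4).

*The machine.* Fix a universal Turing machine and run it on two stacks of symbols $\pm1$. Each move reads the top of one stack, determined by the state. According to the state and the symbol read, it may pop that symbol, push symbols, and change state. Number the states by integers. Arrange that there is one halting state, and a different initial state which no move enters.

Encode a stack $b_1,b_2,\dots$ by $\sum b_i4^{-i}$. These numbers form a Cantor set $\mathcal C$. Pushing $b$ is the map $v\mapsto(v+b)/4$, and popping $b$ is $v\mapsto4v-b$. The configurations form the compact set $D=\{\text{states}\}\times\mathcal C^2\subset\mathbb R^3$, which is split into $D_\pm$ by the symbol read. A finite input gives a rational initial configuration $u_0$.

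Let $\Phi$ be one move, except that $\Phi$ sends every halting configuration to $u_0$. For each state and symbol, $\Phi$ is affine in the two stack coordinates. Interpolate in the state coordinate by rational polynomials with zero derivative at all the nodes. This gives maps $\Phi_\pm$ whose derivatives vanish at the halting configurations.

Theorem 2 now supplies a form $F_0(x)$ in 26 variables. Its degree and the constants in its construction do not depend on the input, and its coefficients are rational polynomials in $u_0$.

Put $x^*=\iota(u_0)$, and let $x^\perp$ be the component of $x$ orthogonal to $x^*$. Let $\tau(x)$ be the step length for $F_0$ near $x^*$; it is homogeneous of degree $2-d$. Choose $h(x)$, equal to $(x^*\cdot x)^{d-3}$ times a linear form, with the same value and gradient at $x^*$ as $1/(2\tau)$. Then, in a conical neighborhood of $\pm x^*$,
$$1-2\tau(x)h(x)=O(|x^\perp|^2/|x|^2).\tag{5}$$
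The coefficients of $h$ are rational and computable. Indeed $\tau(x^*)=1/(d^2|S(u_0)|)$, with $S$ chosen rational, and $\nabla\tau(x^*)$ is found by implicit differentiation.

With $X=(x,y)$ and a large integer $K$, define $f=-F$ by
$$F(X)=F_0(x)+y^2h(x)-y^2\Psi(X),\qquad \Psi(X)=(K|x^\perp|^2+K^2y^2)\,|X|^{d-4}.$$
On the $y$-axis $f=K^2y^d$. Also
$$\partial_yF=-\mu y,\qquad \mu=2\Psi+y\,\partial_y\Psi-2h\ \ge\ 2(\Psi-h),$$
so a step of length $t$ multiplies $y$ by $1+t\mu$.

Let $C_0$ bound $|h|$ on the unit ball. Call the set of unit vectors with $\Psi\le C_0$ the *gate*. Outside the gate $\mu>0$, so a step whose starting direction is outside the gate cannot decrease $|y|$.

From here on, the constants in $O(\cdot)$ and $\lesssim$ are independent of $K$. They are also independent of $u_0$, which ranges over a compact set. One value of $K$ will therefore serve for all inputs, and $f$ is computable from the input.

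*Proof of Theorem 3(a).* In the gate, $|x^\perp|\lesssim K^{-1/2}$, $|y|\lesssim K^{-1}$ and $\mu=O(1)$. Therefore
$$\nabla F=\big(\nabla F_0(x)+O(Ky^2),\ O(|y|)\big)\quad\text{in the gate}.\tag{6}$$
By (1), this is not radial when $K$ is large. So the gate contains no critical point of $F$ restricted to the sphere.

In the time $\int|X|^{d-2}dt$, the direction of a trajectory follows the descent flow of $F$ on the sphere, and $\log|X|$ has bounded derivative. If $X\to0$, this time tends to infinity. The direction then accumulates only at critical points, so it eventually stays outside the gate. From then on $|y|$ does not decrease. As the hyperplane $y=0$ is invariant, the trajectory must lie in it.

*Proof of Theorem 3(c).* If the machine halts, then $\Phi^n(u_0)=u_0$ for some $n\ge2$, with $\Phi^{n-1}(u_0)$ a halting configuration. The hyperplane $y=0$ is invariant, and $T=T_0$ on it. So $T^{12n}$ multiplies $(x^*,0)$ by $\theta^{2n}$.

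Consider the derivative of $T^{12n}$ at this point. Since $F$ is even in $y$, it splits into an $x$-block and a $y$-block. The $y$-block is zero, because $1+t\mu=0$ at the first step, by (5). In the $x$-block, the first twelve steps send every vector to one tangent to $M$, by (4). By (3), the last twelve send every vector tangent to $M$ to a radial one, since the derivative of $\Phi_\pm$ vanishes there.

Thus the induced map on the sphere has a fixed point with zero derivative. For $F$ and every nearby form, it has an attracting fixed point near which lengths are multiplied by about $\theta^{2n}<1$. This gives an open cone in the Curry basin.

Next consider a critical point of $F$ on the sphere at which $F\ge0$. It is outside the gate, so $\mu>0$. The equation $\partial_yF=d\cdot Fy$ then forces $y=0$. The second derivative along the great circle toward the $y$-axis is $-\mu-d\cdot F<0$. By compactness, for every nearby form, each critical point with nonnegative value also has a direction of negative curvature.

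We use two published facts. A trajectory of an analytic gradient field on the sphere converges [5]. For a $C^1$ diffeomorphism, the points converging to fixed points at which the derivative has an eigenvalue of modulus greater than one form a set of measure zero [4]. Applied to the flow on the sphere and its time-one map, they show that the flow basin has measure zero.

*Proof of Theorem 3(b).* Suppose the machine does not halt. Consider a Curry sequence for $F$ which tends to the origin, so that $F\ge0$ on its segments. We make three estimates on a step $X\mapsto X_+$ of this sequence, scaled so that $|X|=1$.

(i) *If $X$ is in the gate and $\delta=|x^\perp|+|y|$, then $1+t\mu\gtrsim\delta^2$. The direction of $X_+$ is within $O(\delta)$ of that of $\pm(T_0x^*,0)$.*

On a bounded part of the ray, the last coordinate is $O(|y|)$. So the terms added to $F_0$ are $O(Ky^2)$ in the $C^2$ norm along the ray. By (6) and regularity, $t=\tau(x)+O(Ky^2)$. By (5),
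$$1+t\mu\ \ge\ 2t\,(K|x^\perp|^2+K^2y^2)-O(|x^\perp|^2+Ky^2)\ \gtrsim\ \delta^2 .$$
The assertion about $X_+$ follows because $Ky^2\lesssim|y|$.

(ii) *Fix $\rho>0$. If $|x^\perp|\ge\rho$, then $|y|\lesssim K^{-3/2}$, $t\gtrsim1$, and $\mu$ is of exact order $K$.*

Work in the ball of radius $\rho/4$ about $X$. At its points with $F\ge0$ we have $Ky^2\lesssim1$. For a fixed smooth function $E$ bounded below by a positive constant, completing the square shows that the second derivative of $-y^{2j}E$ in any unit direction is at most a constant times $y^{2j}$. Apply this to the two terms of $-y^2\Psi$. It shows that the Hessian of $F$ is bounded above, independently of $K$, at those points.

Write $g=(g_x,g_y)=\nabla F(X)$. Then $|g_x|\lesssim1$, and $\mu$ is of exact order $K$. The Hessian bound shows that the search reaches some $t'\gtrsim1/(1+|g_y|)$ while still in the ball. At that point $F\ge0$, and the last coordinate has modulus at least $t'|g_y|$. Hence
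$$|g_y|/(1+|g_y|)\lesssim K^{-1/2}.$$
So $|g_y|=\mu|y|\lesssim K^{-1/2}$, and (ii) follows.

Let $\mathcal V$ be the compact set of directions of the points $\pm P_j$, $1\le j\le12$, over all nonhalting configurations $u$. Omit $P_1$ when $u$ is in the initial state. The directions of all the $T_0$-iterates of $x^*$, after $x^*$ itself, lie in $\mathcal V$.

For each such $P_j$, the plane spanned by $P_j$ and $P_{j+1}$ misses $x^*$. Indeed $x^*$ has $c\ne0$, which leaves only $j=1,2,12$. In those planes we have, respectively, $z=ru$, $a=\alpha r$ and $z=r\Phi(u)$. Each relation fails at $x^*$.

By compactness there are $\rho,\rho_1>0$ with the following property. If $x$ is within $\rho_1$ of $\mathcal V$, its $T_0$-step is uniformly regular. If also $g_x$ is within $\rho_1$ of $\nabla F_0(x)$, then for all $t\ge0$ the vector $x-tg_x$ has norm of exact order $1+t$, and its $\perp$-component is at least $2\rho$ times its norm.

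(iii) *If $X$ is within $\rho_1$ of $\mathcal V\times\{0\}$, then*
$$|y|\lesssim K^{-5/2},\qquad 1+t\mu\gtrsim K,\qquad X_+=(T_0x,0)+O(K|y|).$$

Estimate (ii) applies to $X$. It gives the second assertion, and also $g_x=\nabla F_0(x)+O(K^{-2})$ and $|y_+|\lesssim K^{-1/2}(1+t)$. By the choice of $\rho$, it therefore applies to the direction of $X_+$ as well. Thus
$$t\mu|y|\le|y_+|\lesssim K^{-3/2}(1+t).$$
Since $t\gtrsim1$, the first assertion follows. The terms added to $F_0$ are now $O(K^3y^2)=O(K^{-2})$ in the $C^2$ norm on a bounded part of the ray. Regularity gives the third assertion, because $K^3y^2\lesssim K|y|$.

We now show that the loss in $|y|$ at the gate is always recovered. Let $X_0$ be an iterate with direction in the gate and $y_0\ne0$. Let $\delta$ be as in (i), so that $0<\delta\lesssim K^{-1/2}$. Put $\zeta_n=|y_n|/|X_n|$. Let $\varepsilon_n$ be the distance between the directions of $X_n$ and of $\pm(T_0^nx^*,0)$, with the sign given by (i). Then $\varepsilon_1\lesssim\delta$.

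As long as $\varepsilon_n\le\rho_1$, estimate (iii) gives
$$\zeta_n\lesssim K^{-5/2},\qquad \zeta_{n+1}\gtrsim K\zeta_n,\qquad \varepsilon_{n+1}\le L\varepsilon_n+O(K\zeta_n),$$
where $L\ge2$ is independent of $K$. For large $K$ the $\zeta_n$ grow by a factor of at least $2L$. Summing the recursion therefore gives
$$\varepsilon_{n+1}\lesssim L^n\delta+K\zeta_n\lesssim L^n\delta+K^{-3/2}.$$
Hence (iii) applies for $n=1,\dots,n_0$, with $L^{n_0}\gtrsim1/\delta$. For large $K$, each of these steps multiplies $|y|$ by at least $L^3$. Together with (i), this yields
$$|y_{n_0+1}|\gtrsim\delta^2\delta^{-3}|y_0|\gtrsim K^{1/2}|y_0|.$$
So $|y_{n_0+1}|\ge|y_0|$ for large $K$.

Thus every iterate with $y\ne0$, whether in the gate or not, is followed by a later one with $|y|$ at least as large. A sequence tending to the origin must therefore start in $y=0$. This proves (b). The last assertion of Theorem 3 follows from (b), (c) and the undecidability of the halting problem. ∎

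Several earlier results are close to these. The planar zigzag in Theorem 1(a) is classical; see Akaike [3]. Avoidance of saddles with a direction of strictly favorable curvature is proved for small fixed steps by Lee et al. [4], and for a modified backtracking search by Muşat and Boumal [8]. The regularity of analytic gradient trajectories, with which Theorem 2 contrasts, is the subject of [6] and of the recent preprint [7]. Li [9] separates subgradient iterates from their flow for semialgebraic objectives; our examples are polynomial and use an exact line search. Prescribing a sequence and then interpolating an objective is an established way to build counterexamples, as in Mascarenhas [10] and Bolte and Pauwels [11]. The encoding of a machine by piecewise affine maps comes from Moore [12] and from Koiran, Cosnard and Garzon [13]. Chatziafratis, Roughgarden and Wang [14] simulate space-bounded computation by online gradient descent, in which the objective changes from step to step. Murty and Kabadi [15] show that testing local optimality is NP-hard, although for polynomials that question is decidable. Finally, the idea of offsetting a close return by the growth which follows it is the binding argument of Benedicks and Carleson [16].
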